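\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newenvironment{roadmap}{\begin{quote}\small\textbf{Roadmap.}\ }{\end{quote}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1.}\enspace}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\risk}{\mathcal R}
\newcommand{\Aff}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ks}{k^\ast}
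\DeclareMathOperator{\dvg}{div}
\DeclareMathOperator{\spanop}{span}

\title{Low Rank Is Low Degree: Unconditional Barriers\\
and a Sharp Threshold for Learning\\
Hidden Structure in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider score estimation for data that are Gaussian outside an unknown
subspace of fixed dimension. \citet{wang2026} ranked the learners for this
problem. If the first non-Gaussian moment has even order \(\ks\), a two-stage
learner gains a fixed amount over the Gaussian baseline from
\(O(d^{\ks/2}\log d)\) clean points, whereas hypercontractive dictionaries and
certain ridge kernels need \(d^{\ks-1}\) features or samples. We strengthen both
ends of this hierarchy.

For one hidden direction and every \(\ks\ge3\), even or odd, the geometry stage
has a sharp threshold \(n_c\), an explicit multiple of \(d^{\ks/2}\). From
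\((1+\epsilon)n_c\) clean points the two-stage learner estimates the whole score
with vanishing error. This proves the spectral transition that Wang predicted.

At the other end we remove the hypercontractivity hypothesis. For any hidden
dimension and any latent law with finite moments, no orientation-independent
dictionary of size \(o(d^J)\) asymptotically beats the best polynomial of degree
\(J-1\). The same exponent holds in samples for every kernel and every fitting
rule. For data on the subspace we find the exact optimal risk at size
\(\theta d^J/J!\). The lower bounds come from pattern matrices placed inside the
joint law of the orientation and the input.
\end{abstract}

\noindent\textbf{Keywords:} diffusion models, random features, non-Gaussian
component analysis, approximate rank, spiked random matrices

\section{Introduction}\label{sec:intro}

A diffusion model is trained by regressing a clean point on a noisy copy of it,
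and the regression function determines the score \citep{vincent2011}. Suppose the
data differ from an isotropic Gaussian only along a hidden direction. A learner
can search for that direction, or it can commit to a representation large enough
to serve all directions at once.

\citet{wang2026} priced both strategies in terms of the order \(\ks\) of the first
non-Gaussian moment. His adaptive learner uses \(O(d^{\ks/2}\log d)\) clean
points. It requires an even \(\ks\) and a square-integrable likelihood ratio, and
it removes a fixed part of the baseline's error. Its exact threshold was left as a
heuristic. His lower bound of \(d^{\ks-1}\) features assumes that the \(L^4\) and
\(L^2\) norms are comparable on the span, which is not known for random features.
His kernel bound concerns ridge regression with smooth dot-product kernels. Two
questions remain:

\begin{quote}
\emph{Exactly how many clean points does the adaptive learner need? And what can
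a fixed representation achieve when nothing is assumed about it except its size?}
\end{quote}

We work in the same model, \(X_0=UZ+\sigma_0(I-UU^\top)G_0\), where
\(U\in\R^{d\times k}\) is unknown, \(Z\) is a latent vector and \(G_0\) is
Gaussian. It contains the \emph{covariance-visible} regime \(\sigma_0=0\) and the
\emph{covariance-matched} regime \(\mathrm{Cov}(Z)=\sigma_0^2I_k\).

\subsection{Main results}

Table~\ref{tab:main} compares our results with the earlier ones. In it,
\(\varepsilon_J\) is the error of the best degree-\(J\) polynomial approximation
of the denoiser under the data law. It does not depend on \(d\).

\begin{table}[t]
\centering\small
\caption{The resource hierarchy before and after this paper. The right column
holds as \(d\to\infty\), for latent laws with finite moments of all orders. The
first two rows concern one hidden direction in the covariance-matched regime.}
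\label{tab:main}
\medskip
\begin{tabular}{p{3cm}p{5.3cm}p{6cm}}
\toprule
Learner & \citet{wang2026} & This paper\\
\midrule
Two-stage learner & even \(\ks\), \(L^2\) likelihood ratio: fixed gain from
\(O(d^{\ks/2}\log d)\) points & every \(\ks\ge3\): vanishing risk from
\((1+\epsilon)n_c\asymp d^{\ks/2}\) points (Thm.~\ref{thm:twostage})\\[2pt]
Its geometry stage & heuristic threshold, even \(\ks\) & threshold and limiting
overlap proved, both parities (Thm.~\ref{thm:transition})\\[2pt]
Dictionary of size \(o(d^J)\) & exact height of the first step only, for \(k=1\);
\(L^4/L^2\) hypothesis in the matched regime & exact height \(\varepsilon_{J-1}\)
for every \(J\) and \(k\), with no hypothesis on the span
(Thm.~\ref{thm:frozen})\\[2pt]
Dictionary of size \(\theta d^J/J!\) & lower bounds with a comparison factor &
two-sided bounds; exact optimal risk if \(\sigma_0=0\)
(Cor.~\ref{cor:curve})\\[2pt]
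Kernel on noisy inputs & smooth dot-product kernels, ridge coefficients, first
step & every kernel, every choice of coefficients, every step
(Thm.~\ref{thm:kernel})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
The lower bounds share one principle. Average a low-rank estimator over all
orientations and inputs that have the same hidden coordinates. In the limit, this
average is a low-degree polynomial of those coordinates
(Theorem~\ref{thm:profile}). The proof inspects the estimator only where the
hidden coordinates are bounded, so it needs no comparison of norms between the
data law and a Gaussian. It gives the frozen barrier for all dictionaries,
including the random-feature spans left open by Wang (Theorem~\ref{thm:frozen}).
A coupling of training sets extends it to all kernels (Theorem~\ref{thm:kernel}).
Keeping track of constants gives the optimal risk between two steps of the
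staircase when \(\sigma_0=0\) (Corollary~\ref{cor:curve}).

On the adaptive side, the squared overlap of the geometry stage converges to
\((1-n_c/n)_+\) for even \(\ks\), with any number of views per point. For odd
\(\ks\), a version with two gradient steps has limit \((1-n_c^2/n^2)_+\)
(Theorem~\ref{thm:transition}). Any positive overlap suffices to learn the whole
score at a lower-order extra cost (Theorem~\ref{thm:twostage}). No dictionary or
kernel learner of polynomial size can do so. For consistent score estimation the
separation is therefore superpolynomial (Corollary~\ref{cor:separation}).

\subsection{Related work}\label{sec:related}

\paragraph{Denoising with a hidden component.}
The model, the class of dictionaries, the conditional Stein identity, the
multi-view statistic and the sharpening step are taken from \citet{wang2026}. So
is the conjectured value of \(n_c\) for even \(\ks\). We improve Theorems~4.21,
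5.2 and~6.8 and Corollary~6.9 of that paper, and prove its Remark~6.6.
\citet{szekely2024} observed the failure of random features numerically in a
related classification model.

\paragraph{Dimension lower bounds.}
Polynomial staircases are known when the input law does not depend on the target
\citep{ghorbani2021,mei2022}, and \citet{hu2024} compute the transitions for
random features on the sphere. Bounds for arbitrary spans usually come from the
spectrum of the target family in one fixed \(L^2\) space \citep{kamath2020}. The
recent preprint \citet{inputaware2026} gives an exact spectral bound for spans
that may depend on the inputs but not on the labels. Here the \(L^2\) space moves
with the target. \citet{daniely2020} and \citet{wang2026} handle this by comparing
with a common reference measure, which is the step we avoid.

\paragraph{Pattern matrices and couplings.}
The finite array in Lemma~\ref{lem:signs} is a variant of the pattern matrix of
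\citet{sherstov2011}, who used it to turn approximate degree into approximate
rank. Averaging over rotations is a continuous form of the symmetrization of
\citet{minsky1969}. Lemma~\ref{lem:pool} uses correlated rejection sampling
\citep{kleinberg2002,holenstein2009}. What we add is the embedding of the array in
the data law, and the limit that makes its constant exact.

\paragraph{Partial traces and spiked matrices.}
Partial-trace methods go back to \citet{hopkins2016} and
\citet{anandkumar2017}, and \citet{dudeja2024} analyse a spectral estimator for
non-Gaussian component analysis. For supervised index models, the order
\(d^{\ks/2}\) without logarithms is due to \citet{damian2024,damian2025}. Our odd
case follows the plan of \citet{damian2024}, which contracts the Hermite tensor
with a weakly correlated partial-trace vector. Our contribution on this side is
the exact threshold and overlap. Such formulas are known for index models when
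\(n\asymp d\); see \citet{krzakala2026}. The transition is of the type found by
\citet{bbp2005} and \citet{benaych2011}. We reach it through the universality
theorems of \citet{bvh2024}, who also apply them to spiked models.

\section{Setting, learners and resources}\label{sec:setting}

\subsection{Data and denoisers}

Fix \(t>0\) and put \(a=e^{-t}\) and \(h=1-a^2\). A \emph{view} of a clean point
\(X_0\) is \(X_t=aX_0+\sqrt h\,G\), with an independent \(G\sim N(0,I_d)\). The
denoiser is \(m_t(x)=\E[X_0\mid X_t=x]\), and the score is \((am_t(x)-x)/h\). We
state all risks for the denoiser. Multiplying by \((a/h)^2\) gives score risks.

\begin{assumption}[Hidden component]\label{ass:hidden}
\(X_0=UZ+\sigma_0(I-UU^\top)G_0\), where \(U\in\R^{d\times k}\) has orthonormal
columns \(u_1,\dots,u_k\), \(\sigma_0\ge0\), and \(Z\sim\nu\) and
\(G_0\sim N(0,I_d)\) are independent. The law \(\nu\) is centered and has finite
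moments of all orders. The parameters \(k,\nu,\sigma_0,t\) stay fixed as
\(d\to\infty\).
\end{assumption}

Assumption~\ref{ass:hidden} holds throughout. Put \(\bar\sigma^2=a^2\sigma_0^2+h\)
and \(c=a\sigma_0^2/\bar\sigma^2\). Write \(\xi\) for an independent \(N(0,I_k)\)
vector, \(\phi_s\) for the density of \(s\xi\), and \(P_t^U\) and \(p_t^U\) for the
law and density of \(X_t\). The hidden coordinates \(Y=U^\top X_t\) are
distributed as \(aZ+\sqrt h\,\xi\), and their density \(\pi\) is smooth and
positive. The remaining coordinates are independent \(N(0,\bar\sigma^2)\)
variables. By Tweedie's formula,
\begin{equation}\label{eq:denoiser}
 m_t(x)=Ug(U^\top x)+c(I-UU^\top)x,\qquad
 g(y)=\E[Z\mid Y=y]=\frac{y+h\nabla\log\pi(y)}a .
\end{equation}

\begin{assumption}[Covariance-matched regime]\label{ass:cm}
In addition, \(\sigma_0>0\), \(\mathrm{Cov}(Z)=\sigma_0^2I_k\), and \(\nu\) is not
Gaussian. Let \(\ks\ge3\) be the first order at which the moments of \(\nu\)
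differ from those of \(N(0,\sigma_0^2I_k)\). The Gaussian baseline \(x\mapsto cx\)
has risk \(B=\E|g(Y)-cY|^2\).
\end{assumption}

\subsection{Polynomial levels}

For \(J\ge1\) and \(\varrho\ge0\) define, over polynomial maps
\(q\colon\R^k\to\R^k\),
\begin{equation}\label{eq:phi}
 \Phi_J(\varrho)=\min_{\deg q\le J}
 \Bigl\{\E|g(Y)-q(Y)|^2+\frac{\varrho}{J!}\,\|\nabla^Jq\|_F^2\Bigr\},
 \qquad \varepsilon_J=\Phi_J(0).
\end{equation}
The tensor \(\nabla^Jq\) is constant, so the penalty acts on the top coefficients
only. The minimization separates over the \(k\) output coordinates.

\begin{lemma}[Polynomial levels]\label{lem:levels}
\leavevmode
\begin{enumerate}
\item Let \(J\ge2\) and \(\varrho>0\). If \(\varepsilon_J<\varepsilon_{J-1}\), then
\(\varepsilon_J<\Phi_J(\varrho)<\varepsilon_{J-1}\). If \(k=1\) and \(Q_J\) is the
monic orthogonal polynomial of degree \(J\) for \(\pi\), then
\[
 \Phi_J(\varrho)=\varepsilon_J+(\varepsilon_{J-1}-\varepsilon_J)\,
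 \frac{\varrho J!}{\varrho J!+\E\,Q_J(Y)^2}.
\]
\item If \(\nu\) is not a (possibly degenerate) Gaussian law, then
\(\varepsilon_J>0\) for all \(J\).
\item Under Assumption~\ref{ass:cm}, \(g(y)-cy\) is orthogonal in \(L^2(\pi)\) to
all polynomial maps of degree at most \(\ks-2\), but not to all of degree
\(\ks-1\). Hence \(\varepsilon_{\ks-2}=B>\varepsilon_{\ks-1}\).
\end{enumerate}
\end{lemma}

\subsection{Learners}

An \emph{estimator} is a jointly measurable map \(\widehat m(x;U,\omega)\in\R^d\).
The element \(\omega\) takes values in a standard Borel space and is independent
of \(U\). It carries all the randomness of the training set and of the algorithm.
The \emph{conditional risk} is \(\|\widehat m-m_t\|^2_{L^2(P_t^U)}\). The
\emph{risk} \(\risk(\widehat m)\) is its mean over \(\omega\) and a
Haar-distributed \(U\). Let \(\Aff\) be the space of affine functions on \(\R^d\).

\begin{definition}[Frozen and kernel learners]\label{def:learners}
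An estimator is \emph{frozen of size \(M\)} if its coordinates lie in
\(\Aff+\mathcal S(\omega)\), where the dictionary \(\mathcal S(\omega)\) is a space
of functions of dimension at most \(M\) that does not depend on \(U\). We write
\(\risk_d(M)\) for the infimum of the risk over such estimators.

An estimator is a \emph{kernel learner on \(n\) samples} if its coordinates lie in
\(\Aff+\spanop\{K(\cdot,x_i):i\le n\}\). Here \(K\colon\R^d\times\R^d\to\R\) is any
measurable function, and \(x_1,\dots,x_n\) are independent with law \(P_t^U\)
given \(U\).
\end{definition}

In both classes the coefficients may depend on all the data and on \(U\) itself.
The kernel may change with \(d\) and \(n\), and it need not be smooth, symmetric
or positive definite.

\section{Rank access: low-rank estimators have polynomial profiles}\label{sec:rank}

View an estimator as a matrix with one row for each orientation and one column for
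each input. Its risk weights the entries by the density ratio
\(\pi/\phi_{\bar\sigma}\) at \(U^\top x\). This ratio can decay quickly, so an
estimator of small risk may be huge where \(|U^\top x|\) is large. We therefore
work with finite submatrices that avoid those entries.

\begin{definition}[Clusters and joint rank]\label{def:rank}
An \emph{\((N,\delta)\)-cluster} is a set of at most \((2d)^N\) orientations, all
within operator-norm distance \(\delta\) of one \(d\times k\) matrix. An estimator
has \emph{joint rank at most \(W\)} on a finite set \(\cU\) if there are copies
\((\omega_U)_{U\in\cU}\) of \(\omega\), on one probability space, such that the
coordinates of all the functions \(\widehat m(\cdot;U,\omega_U)\) span a space of
dimension at most \(D\), for a random \(D\) with \(\E D\le W\).
\end{definition}

A frozen estimator has joint rank at most \(M+d+1\) on every finite set, because
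all orientations can share one \(\omega\).

\subsection{Reduction to one shell}

Fix \(j\le k\) and let \(F=u_j^\top\widehat m(x;U,\omega)\). By
\eqref{eq:denoiser} its target is \(g_j(U^\top x)\). For \(|y|\le R\), the
orthogonal group acts transitively on the pairs \((U,x)\) with \(U^\top x=y\) and
\(|x|=R\), since they all have the same Gram matrix. Let \(\E_y\) denote the
expectation under the invariant law on these pairs, with \(\omega\) independent.
The radius is suppressed in this notation. We call \(y\mapsto\E_yF\) the
\emph{profile} of \(F\). Let \(\Ball_d=\{y\in\R^k:|y|\le d^{1/16}\}\).

\begin{lemma}[One shell]\label{lem:shell}
For every sequence of estimators there are radii \(R=R_d\) with
\(R_d^2/d\to\bar\sigma^2\) such that
\[
 I_d:=\int_{\Ball_d}\E_y\bigl(F-g_j(y)\bigr)^2\,\pi(y)\,dy
 \;\le\;(1+o(1))\,\E\bigl(F-g_j(Y)\bigr)^2 ,
\]
where the right side is evaluated at \(x=X_t\) with \(U\) Haar-distributed.
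\end{lemma}

\subsection{Sign sums and the polynomial barrier}

For \(\zeta\in\{\pm1\}^N\) and \(S\subseteq[N]\) write
\(\zeta_S=\prod_{l\in S}\zeta_l\), and let \(\E_\zeta\) be the uniform average.

\begin{lemma}[Sign-sum inequality]\label{lem:signs}
Let \(m=d-k-1\ge N\ge J\). Let \(\varsigma>0\) and \(b,v_1,\dots,v_N\in\R^k\)
satisfy
\[
 \Gamma:=\varsigma^{-2}\sum_lv_lv_l^\top\prec I_k,\qquad
 \varsigma^2m+b^\top(I_k-\Gamma)^{-1}b\le R^2 .
\]
Put \(y_\zeta=b+\sum_l\zeta_lv_l\). Suppose that \(\E_{y_\zeta}F^2<\infty\) for all
\(\zeta\), and that \(\widehat m\) has joint rank at most \(W\) on every
\((N,\|\Gamma\|^{1/2})\)-cluster. Then, for every
\(T(\zeta)=\sum_{|S|=J}\tau_S\zeta_S\) and every polynomial \(P(\zeta)\) of degree
below \(J\),
\[
 \bigl(\E_\zeta[T(\zeta)\,\E_{y_\zeta}F]\bigr)^2
 \le\vartheta\,|\tau|^2\;\E_\zeta\E_{y_\zeta}\bigl(F-P(\zeta)\bigr)^2,
 \qquad
 \vartheta=\frac{W+\sum_{l<J}\binom ml}{\binom mJ}.
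\]
\end{lemma}

For \(N=J\) the left side is the square of a \(J\)-th finite difference of the
profile. The right side involves only the \(2^J\) points at which that difference
is taken.

\begin{theorem}[Low rank is low degree]\label{thm:profile}
Let \(J\ge2\), and let \(\delta_d\to0\) with \(d\,\delta_d^{2J}\to\infty\). Suppose
that \(\widehat m\) has joint rank at most \(W_d=o(d^J\delta_d^{2J})\) on every
\((J,\delta_d)\)-cluster.
\begin{enumerate}
\item Along any subsequence on which \(I_d\) is bounded, every weak limit in
\(L^2(\pi)\) of \(f_d(y)=\mathbf 1_{\Ball_d}(y)\,\E_yF\) is a polynomial of degree
below \(J\).
\item \(\liminf_d\risk(\widehat m)\ge\varepsilon_{J-1}\). Moreover, for every
\(\eta>0\), the conditional risk exceeds \(\varepsilon_{J-1}-\eta\) with
probability tending to one.
\end{enumerate}
\end{theorem}

\section{Frozen representations pay \(d^J/J!\) for degree \(J\)}\label{sec:frozen}

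Call \(s\in(0,\bar\sigma]\) a \emph{Gaussian scale} if \(Y\) has the law of
\(Y'+s\xi\) for some random vector \(Y'\) independent of \(\xi\). The forward
process makes \(s=\sqrt h\) a Gaussian scale for every latent law.

\begin{theorem}[The frozen staircase]\label{thm:frozen}
Let \(J\ge2\), and let \(s\) be a Gaussian scale.
\begin{enumerate}
\item If \(M=o(d^J)\), then \(\liminf_d\risk_d(M)\ge\varepsilon_{J-1}\). If
\(M\ge\binom{d+J-1}{J-1}\), then \(\risk_d(M)\le\varepsilon_{J-1}\).
\item If \(M=(\theta+o(1))\,d^J/J!\) with \(0<\theta\le1\), then
\[
 \Phi_J\Bigl(\frac{1-\theta}\theta\,s^{2J}\Bigr)\le\liminf_d\risk_d(M)
 \le\limsup_d\risk_d(M)\le\Phi_J\Bigl(\frac{1-\theta}\theta\,\bar\sigma^{2J}\Bigr).
\]
\end{enumerate}
\end{theorem}

Part~1 gives the height of every step. Together with Lemma~\ref{lem:levels}(1),
part~2 locates the step when \(\varepsilon_J<\varepsilon_{J-1}\). Any \(\theta>0\)
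buys a positive share of the drop, and no \(\theta<1\) buys all of it. In the
covariance-matched regime, take \(J=\ks-1\). Then \(o(d^{\ks-1})\) features of any
kind gain nothing in the limit over the Gaussian baseline.

\begin{corollary}[Exact risk between two steps]\label{cor:curve}
Suppose that \(\sigma_0=0\), or more generally that \(\nu\) is a convolution with
\(N(0,\sigma_0^2I_k)\). Then, in part~2 of Theorem~\ref{thm:frozen},
\(\risk_d(M)\to\Phi_J(\bar\sigma^{2J}(1-\theta)/\theta)\). For \(k=1\) this limit is
\begin{equation}\label{eq:curve}
 \varepsilon_J+(\varepsilon_{J-1}-\varepsilon_J)\,
 \frac{1-\theta}{1-\theta+\theta\gamma_J},\qquad
 \gamma_J=\frac{\E\,Q_J(Y)^2}{J!\,\bar\sigma^{2J}} .
\end{equation}
\end{corollary}

The corollary covers data on the subspace and data with added isotropic noise. The
optimal dictionary is simple. It keeps a random fraction \(\theta\) of the
square-free monomials of degree \(J\), and all other monomials of degree at most
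\(J\). The dropped monomials act as noise, and the penalty in \eqref{eq:phi} is the
variance of that noise.

\section{Every kernel pays the same powers in samples}\label{sec:kernels}

The span of a kernel learner depends on \(U\) through the training inputs. Nearby
orientations can nevertheless draw their inputs from one small pool.

\begin{lemma}[A common pool of inputs]\label{lem:pool}
Let \(\cU\) be a set of at most \(L\) orientations, with \(L\ge2\), and put
\(C_\cU=\int\max_{U\in\cU}p_t^U(x)\,dx\). A kernel learner on \(n\) samples has joint
rank at most \(d+1+2C_\cU(n+\log L)\) on \(\cU\). If \(\cU\) lies within
operator-norm distance \(\delta\) of one matrix, then
\[
 C_\cU\le\Bigl(\frac{\bar\sigma^2}h\Bigr)^{k/2}\,
 \E\min\Bigl\{L,\ \exp\bigl(\delta|Z|\sqrt{2\log L}/\bar\sigma\bigr)\Bigr\}.
\]
\end{lemma}

\begin{theorem}[The kernel staircase]\label{thm:kernel}
Let \(J\ge2\). Every sequence of kernel learners on \(n\) samples has
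\(\liminf_d\risk(\widehat m)\ge\varepsilon_{J-1}\) in each of the following cases:
\begin{enumerate}
\item \(\pi/\phi_{\bar\sigma}\) is bounded and \(n=o(d^J)\);
\item \(\E e^{\gamma|Z|}<\infty\) for some \(\gamma>0\), and \(n=o((d/\log d)^J)\);
\item \(n\le d^{J-\gamma}\) for some \(\gamma>0\), with no further condition on
\(\nu\).
\end{enumerate}
\end{theorem}

Case~1 includes the covariance-matched two-component mixture of
\citet{wang2026}, because its noisy components have variance below
\(\bar\sigma^2\). The exponent \(J\) cannot be raised. The sections of
\((1+\ip x{x'})^J\) at \(\binom{d+J}J\) noisy inputs almost surely span all
polynomials of degree at most \(J\), so suitable coefficients attain
\(\varepsilon_J\).

\section{Gradient learners: the exact threshold}\label{sec:training}

In this section Assumption~\ref{ass:cm} holds with \(k=1\) and \(U=u\). Each clean
point has a fixed number \(r\in\{1,2,\dots,\infty\}\) of independent views. As in
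\citet{wang2026}, put
\[
 \lambda=\frac{a\sigma_0}{\bar\sigma},\qquad
 \tilde\kappa=\E\,\He_{\ks}(Z/\sigma_0)\ne0,\qquad
 \iota_t=\frac{a^2\sigma_0^2}{h\ks\lambda^{2\ks}},\qquad
 c_p=2^pp!,
\]
and let \(\Lambda=1+(\iota_t-1)/r\). Here \(\He_j\) is the monic Hermite polynomial
for \(N(0,1)\). For a multi-index \(\mathbf a\), put
\(\He_{\mathbf a}(y)=\prod_i\He_{\mathbf a_i}(y_i)\). The \emph{degree-\(j\) chaos}
is the span of the \(\He_{\mathbf a}\) with \(|\mathbf a|=j\). The norm \(\|F\|\) of
a polynomial is taken in \(L^2(N(0,I))\).

\subsection{One gradient coordinate}

For \(F\) in the degree-\(\ks\) chaos and finite \(r\), define
\begin{equation}\label{eq:view}
 \cV F=\frac{a\bar\sigma}{h\ks\lambda^{\ks}}\cdot\frac1r\sum_{i=1}^r
 \bigl\langle X_0-cX_t^{(i)},\,(\nabla F)(X_t^{(i)}/\bar\sigma)\bigr\rangle .
\end{equation}
Up to a constant, this is the derivative at \(\beta=0\) of the denoising loss of
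the model \(cx+\beta(\nabla F)(x/\bar\sigma)\), averaged over the views of one
clean point. Its conditional mean given \(X_0\) is \(F(X_0/\sigma_0)\)
\citep[Lemma~3.3]{wang2026}, and this defines \(\cV F\) for \(r=\infty\). We apply
\(\cV\) entrywise to vectors and matrices.

\begin{lemma}[Moments under the data law]\label{lem:moments}
Let \(F^{\mathrm{top}}\) be the homogeneous part of \(F\) of degree \(\ks\). With
constants that do not depend on \(d\) or \(F\), and for every \(q\ge2\),
\[
 \E\,\cV F=\tilde\kappa\,F^{\mathrm{top}}(u),\qquad
 (\E|\cV F|^q)^{1/q}\le C_q\|F\|,\qquad
 \bigl|\mathrm{sd}(\cV F)-\sqrt\Lambda\,\|F\|\bigr|\le C\|\partial_u^2F\| .
\]
\end{lemma}

\subsection{The spectral transition}

For \(y\in\R^D\) and a multi-index \(\mathbf b\) with \(|\mathbf b|\le2\), let
\[
 H_{\mathbf b,p}(y)=\sum_{|\mathbf a|=p}\frac{p!}{\mathbf a!}\,
 \He_{\mathbf b+2\mathbf a}(y),\qquad
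 L_p=(H_{e_i,p})_{i\le D},\qquad M_p=(H_{e_i+e_j,p})_{i,j\le D}.
\]
The vector \(L_p\) and the matrix \(M_p\) are the Hermite tensors of orders
\(2p+1\) and \(2p+2\), traced over \(p\) pairs of indices. They are equivariant
under orthogonal maps. The \emph{geometry stage} on \(n\) clean points forms a
matrix \(\bar Y\) as follows.
\begin{itemize}[leftmargin=*]
\item If \(\ks=2p+2\), then \(\bar Y\) is the average of \(\cV M_p\). This is Wang's
statistic, up to scale.
\item If \(\ks=2p+3\), let \(v\) be the normalized average of \(\cV L_{p+1}\) over
half of the points. Then \(\bar Y\) is the average of
\(\cV[\ip vy\,M_p(y_{v^\perp})]\) over the other half, where \(M_p\) is formed in the
\((d-1)\)-dimensional space \(v^\perp\).
\end{itemize}
It returns a unit eigenvector \(\widehat w_1\) of \(\bar Y\) for the eigenvalue of
largest modulus. The next result shows that, given the symmetry of the model, two
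entry variances determine the behaviour of this eigenvector.

\begin{proposition}[Spiked sums with rotational symmetry]\label{prop:spiked}
Let \(A,A_1,\dots,A_n\) be independent, identically distributed, centered, real
symmetric \(D\times D\) matrices, with \(D^{5/4}\le n\le D^{O(1)}\). Suppose that the
law of \(A\) is invariant under conjugation by orthogonal maps that fix \(e_1\).
Suppose also that, as \(D\to\infty\), the entries satisfy \(\E A_{1,2}^2\to1\),
\(\E A_{2,3}^2\to1\), and \(\max_{i,j}\E|A_{i,j}|^q=O(1)\) for every \(q\). If
\(|\beta_D|\to\beta\in(0,\infty)\), then any unit eigenvector \(w\) of
\[
 \beta_De_1e_1^\top+\frac1{\sqrt{nD}}\sum_{i\le n}A_i
\]
for an eigenvalue of largest modulus satisfies
\(\ip w{e_1}^2\to(1-\beta^{-2})_+\) in probability.
\end{proposition}

\begin{theorem}[Sharp threshold of the geometry stage]\label{thm:transition}
Define
\[
 n_c=\frac{\Lambda\,d^{\ks/2}}{\tilde\kappa^2}\times
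 \begin{cases}c_p,&\ks=2p+2,\\ 2\sqrt{c_pc_{p+1}},&\ks=2p+3.\end{cases}
\]
If \(n/n_c\to\alpha\in(0,\infty)\), then for every \(u\), in probability,
\[
 \ip{\widehat w_1}u^2\longrightarrow
 \begin{cases}(1-1/\alpha)_+,&\ks\text{ even},\\
 (1-1/\alpha^2)_+,&\ks\text{ odd}.\end{cases}
\]
\end{theorem}

With full reuse, \(\tilde\kappa^2n_c\) equals \(2\sqrt2\,d^{3/2}\), \(2d^2\),
\(8d^{5/2}\) and \(8d^3\) for \(\ks=3,4,5,6\).

\subsection{A two-stage learner for the whole score}

The learner has Wang's two direction-finding stages and a richer readout. The
three steps use independent clean points.
\begin{enumerate}[leftmargin=*]
\item \emph{Geometry.} Compute \(\widehat w_1\) from \(n_1\) points with \(r\) views
each.
\item \emph{Sharpening.} Average
\((x_0-cx_t)\He_{\ks-1}(\ip{\widehat w_1}{x_t}/\bar\sigma)\) over
\(n_2=\lceil d\log d\rceil\) pairs, and normalize the result to get \(\widehat w\).
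\item \emph{Readout.} Let \(\ell=\lceil\log d\rceil\), and cut \([-\ell,\ell)\) into
\(2\ell^2\) equal intervals. Let \(\mathcal F\) consist of the functions that are
constant on each interval, vanish elsewhere, and are bounded by \(\ell\). Minimize
the empirical denoising loss of \(\widehat m(x)=cx+\widehat w\,f(\ip{\widehat w}x)\)
over \(f\in\mathcal F\), on \(n_3=d\) pairs.
\end{enumerate}

\begin{theorem}[The two-stage learner at its threshold]\label{thm:twostage}
Let \(\ks\ge3\), fix \(\epsilon>0\), and take \(n_1=\lceil(1+\epsilon)n_c\rceil\). The
learner uses \((1+\epsilon+o(1))\,n_c\) clean points in total, and for every \(u\),
\[
 \|\widehat m-m_t\|^2_{L^2(P_t^u)}\longrightarrow0\qquad\text{in probability.}
\]
\end{theorem}

The three steps use the latent law only through \(\ks\) and \(\sigma_0\). By
equivariance, \(M_p(y)\) is a combination of \(yy^\top\) and \(I\) whose coefficients
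are polynomials in \(|y|^2\). Each view therefore costs \(O(d^2)\) operations.

\begin{corollary}[A superpolynomial separation]\label{cor:separation}
Under Assumption~\ref{ass:cm} with \(k=1\), the two-stage learner has vanishing
conditional risk with \(O(d^{\ks/2})\) clean points. In contrast, with probability
tending to one:
\begin{enumerate}
\item frozen estimators of size \(o(d^{\ks-1})\), and kernel learners on at most
\(d^{\ks-1-\gamma}\) samples for a fixed \(\gamma>0\), have conditional risk at least
\(B-o(1)\);
\item for every fixed integer \(J\ge1\), frozen estimators of size \(O(d^J)\) and
kernel learners on \(O(d^J)\) samples have conditional risk at least
\(\varepsilon_J-o(1)\), where \(\varepsilon_J>0\).
\end{enumerate}
\end{corollary}

\section{Comparison with reported experiments}\label{sec:experiments}

We ran no new experiments. \citet{wang2026} measured the risk of dictionaries that
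contain a random half of the cubic Hermite level, for \(\sigma_0=0\),
\(\nu=\frac12N(-1.5,0.35^2)+\frac12N(1.5,0.35^2)\) and \(d\le32\). He found that much
less than half of the step remained. Formula~\eqref{eq:curve} gives the optimal
remaining fraction as \(1/(1+\gamma_3)\), with
\(\gamma_3=(\E Y^6-(\E Y^4)^2/\E Y^2)/(6h^3)\).

\begin{center}\small
\begin{tabular}{cccc}
\toprule
\(t\) & \(\gamma_3\) & \(1/(1+\gamma_3)\) & reported range\\
\midrule
0.3 & 16.4 & 0.057 & 0.05--0.11\\
0.6 & 4.71 & 0.175 & 0.17--0.24\\
1.0 & 2.18 & 0.315 & 0.25--0.36\\
\bottomrule
\end{tabular}
\end{center}

The limit lies in the reported range at all three times. His dictionaries are
random subspaces and ours are random sets of monomials, so this is only a
consistency check.

\section{Discussion}\label{sec:discussion}

The frozen and kernel barriers depend on rank alone. They do not need a density
floor, hypercontractivity, a smooth kernel or a bound on the coefficients. The
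adaptive learner passes all of these barriers once \(n\) exceeds \(n_c\) by a fixed
factor.

Our results are limits as \(d\to\infty\). They do not replace the
finite-dimensional inequalities of \citet{wang2026}. Outside the setting of
Corollary~\ref{cor:curve}, the two bounds in Theorem~\ref{thm:frozen}(2) can differ,
and the optimal risk between steps is open. Cases~2 and~3 of
Theorem~\ref{thm:kernel} lose a polylogarithmic factor and an arbitrarily small
power of \(d\), respectively.

The threshold \(n_c\) belongs to the stated geometry stage, for one hidden
direction. We do not claim that it is optimal among polynomial-time algorithms. In
tensor PCA the analogous constant can be lowered by spending more time
\citep{li2025,kothari2026}. We also do not address Wang's conjecture on the
implicit smoothing of SGD.

\appendix

\section*{Guide to the appendices}

Appendix~\ref{app:rank} proves the sign-sum inequality and the polynomial barrier.
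Appendix~\ref{app:frozen} derives the frozen and kernel results from them.
Appendix~\ref{app:training} treats the adaptive learner. Apart from the final
corollary, it uses only Lemma~\ref{lem:levels} from the earlier appendices.
Constants may depend on \(k,\nu,\sigma_0,t,r\) and \(J\), but never on \(d\).

\section{Proofs for Sections~\ref{sec:setting} and~\ref{sec:rank}}\label{app:rank}

\subsection{Proof of Lemma~\ref{lem:levels} (polynomial levels)}

\step{Part 1} Among polynomial maps of degree at most \(J\), let \(E\) be the
orthogonal complement in \(L^2(\pi)\) of those of lower degree. Let \(g_E\) be the
projection of \(g\) on \(E\), so that
\(\|g_E\|^2_{L^2(\pi)}=\varepsilon_{J-1}-\varepsilon_J\). The penalty ignores lower
degrees. Hence
\[
 \Phi_J(\varrho)=\varepsilon_J+\min_{q\in E}
 \Bigl\{\|g_E-q\|_{L^2(\pi)}^2+\frac\varrho{J!}\|\nabla^Jq\|_F^2\Bigr\}.
\]
The penalty is positive definite on \(E\), so the minimum is positive when
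\(g_E\ne0\). Taking \(q\) to be a small positive multiple of \(g_E\) shows that it is
less than \(\|g_E\|^2_{L^2(\pi)}\). For \(k=1\), minimize over \(q=\beta Q_J\), whose
penalty is \(\varrho J!\beta^2\).

\step{Part 2} If \(\varepsilon_J=0\), then \(g\) is a polynomial, and so is
\(\log\pi\) by \eqref{eq:denoiser}. The formula \(\pi(y)=\E\,\phi_{\sqrt h}(y-aZ)\)
gives \(C^{-1}e^{-|y|^2/h}\le\pi(y)\le C\). Thus \(\log\pi\) has degree at most two
and \(Y\) is Gaussian. Dividing characteristic functions shows that \(Z\) is
Gaussian.

\step{Part 3} Since \(ac=1-h/\bar\sigma^2\), we have
\(g(y)-cy=(h/a)(\nabla\log\pi(y)+y/\bar\sigma^2)\). For a polynomial map \(q\),
integration by parts gives
\[
 \E\ip{g(Y)-cY}{q(Y)}=\frac ha\,\E\bigl[\ip Y{q(Y)}/\bar\sigma^2-\dvg q(Y)\bigr].
\]
The bracket has degree at most \(\deg q+1\), and it has mean zero under
\(N(0,\bar\sigma^2I_k)\). The moments of \(Y\) agree with those of this Gaussian
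below order \(\ks\), and differ at order \(\ks\). So the mean vanishes if
\(\deg q\le\ks-2\). For \(q=\nabla[\He_{\mathbf a}(y/\bar\sigma)]\) with
\(|\mathbf a|=\ks\), the bracket is \(\ks\He_{\mathbf a}(Y/\bar\sigma)/\bar\sigma^2\).
This has nonzero mean for some \(\mathbf a\). (Part~3 is essentially Theorem~3.4 of
\citealp{wang2026}.) \qed

\subsection{Proof of Lemma~\ref{lem:shell} (one shell)}

The law of \((U,X_t)\) is invariant under simultaneous orthogonal maps. Its
conditional law given \(Y=y\) and \(|X_t|=R\) is therefore the law that defines
\(\E_y\). Let \(\chi\) be the density of \(\bar\sigma^2\chi^2_{d-k}\). The pair
\((Y,|X_t|^2)\) has density \(\pi(y)\chi(\rho-|y|^2)\) at \((y,\rho)\).

Let \(\mathcal T=\{\rho:|\rho/(\bar\sigma^2d)-1|\le d^{-1/4}\}\). Then
\(\int_{\mathcal T}\chi\to1\). Uniformly over \(\rho\in\mathcal T\) and
\(y\in\Ball_d\),
\[
 \log\frac{\chi(\rho-|y|^2)}{\chi(\rho)}
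 =\Bigl(\frac{d-k}2-1\Bigr)\log\Bigl(1-\frac{|y|^2}\rho\Bigr)
 +\frac{|y|^2}{2\bar\sigma^2}=O(d^{-1/8}).
\]
Write \(I(\rho)\) for the integral in the lemma at radius \(\sqrt\rho\). We obtain
\(\E(F-g_j(Y))^2\ge(1-o(1))\int_{\mathcal T}I(\rho)\chi(\rho)\,d\rho\). Choose
\(R_d^2\in\mathcal T\) at which \(I\) is at most its \(\chi\)-average over
\(\mathcal T\). \qed

\subsection{Proof of Lemma~\ref{lem:signs} (sign-sum inequality)}

\begin{roadmap}
We build an array of orientations and inputs whose hidden coordinates are the
points \(y_\zeta\) (Step~1). On this array the test function has a flat spectrum
(Step~2), so it correlates weakly with any matrix of low rank (Step~3). A random
rotation turns array averages into profiles (Step~4).
\end{roadmap}

\step{Step 1: the array} Split \(\R^d=\R^m\oplus\R^k\oplus\R\). A row \(\rho\)
consists of distinct indices \(i_1,\dots,i_N\in[m]\) and signs
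\(\eta\in\{\pm1\}^N\). A column is a vector \(w\in\{\pm1\}^m\). Define
\[
 U_\rho=\begin{pmatrix}\varsigma^{-1}\sum_l\eta_le_{i_l}v_l^\top\\
 (I_k-\Gamma)^{1/2}\\0\end{pmatrix},\qquad
 x_w=\begin{pmatrix}\varsigma w\\(I_k-\Gamma)^{-1/2}b\\ \beta\end{pmatrix},
\]
where \(\beta\ge0\) is chosen so that \(|x_w|=R\). The top block of \(U_\rho\) has
Gram matrix \(\Gamma\). Hence \(U_\rho\) has orthonormal columns, and the \(U_\rho\)
form an \((N,\|\Gamma\|^{1/2})\)-cluster. Moreover \(U_\rho^\top x_w=y_\zeta\), where
\(\zeta_l=\eta_lw_{i_l}\). If the row and the column are uniform and independent,
then \(\zeta\) is uniform.

\step{Step 2: the test function} In row \(\rho\), \(T(\zeta)\) is the function
\(T_\rho(w)=\sum_S\tau_S\eta_Sw_{i(S)}\), where \(i(S)=\{i_l:l\in S\}\). Let \(V\) be a
subspace of \(L^2(\{\pm1\}^m)\), with orthogonal projection \(\Pi_V\). Averaging over
\(\eta\) removes the cross terms in \(\|\Pi_VT_\rho\|^2\). Each \(i(S)\) is a uniform
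\(J\)-subset of \([m]\), and the characters \(w_I\) are orthonormal. Therefore
\begin{equation}\label{eq:flat}
 \E_\rho\|\Pi_VT_\rho\|^2=\frac{|\tau|^2}{\binom mJ}\sum_{|I|=J}\|\Pi_Vw_I\|^2
 \le\frac{|\tau|^2\dim V}{\binom mJ}.
\end{equation}

\step{Step 3: a fixed rotation} Fix an orthogonal matrix \(O\). The orientations
\(OU_\rho\) again form a cluster. Take the coupling of Definition~\ref{def:rank} for
it, and set
\[
 H_\rho(w)=F(Ox_w;OU_\rho,\omega_{OU_\rho})-P(\zeta).
\]
The first term is a combination of coordinates of the estimator. The second is a
polynomial of degree below \(J\) in \(w\). So the span \(V\) of all the \(H_\rho\) has
\(\E\dim V\le\vartheta\binom mJ\). Let \(\rho\) be uniform and independent of the
coupling. Since \(\ip{T_\rho}{H_\rho}=\ip{\Pi_VT_\rho}{H_\rho}\), the
Cauchy--Schwarz inequality and \eqref{eq:flat} give
\begin{equation}\label{eq:fixedO}
 \bigl(\E\ip{T_\rho}{H_\rho}\bigr)^2\le\vartheta\,|\tau|^2\,\E\|H_\rho\|^2
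\end{equation}
whenever the right side is finite. Both expectations involve one row at a time.
They are therefore unchanged if every \(\omega_{OU_\rho}\) is replaced by \(\omega\).
In particular they are measurable in \(O\).

\step{Step 4: averaging} Let \(O\) be Haar-distributed. For each \((\rho,w)\), the
pair \((OU_\rho,Ox_w)\) has the law that defines \(\E_{y_\zeta}\). Average
\eqref{eq:fixedO} over \(O\), apply Jensen's inequality on the left, and use
\(\E_\zeta[TP]=0\). \qed

\subsection{Proof of Theorem~\ref{thm:profile} (low rank is low degree)}

\step{Part 1} Since \(g_j\in L^2(\pi)\), the integrals
\(\int_{\Ball_d}(\E_yF^2)\,\pi\) are bounded along the subsequence. The density
\(\pi\) is bounded below on compact sets, so \(\E_yF^2\) is bounded in \(L^1\) on each
compact set. Suppose \(f_d\to q\) weakly.

Fix \(\psi\in C_c^\infty(\R^k)\) and indices \(j_1,\dots,j_J\in[k]\). Apply
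Lemma~\ref{lem:signs} with
\[
 N=J,\quad \varsigma=\bar\sigma/2,\quad v_l=\Delta\,e_{j_l},\quad
 \Delta=\varsigma\delta_d/\sqrt J,\quad T=\zeta_1\cdots\zeta_J,\quad P=0 .
\]
Then \(\|\Gamma\|\le\delta_d^2\) and \(\vartheta=O(W_d/d^J+1/d)=o(\Delta^{2J})\). For
large \(d\), the hypotheses of the lemma hold at almost every \(b\) in the support of
\(\psi\), and all the points \(y_\zeta\) lie in \(\Ball_d\). Take square roots, multiply
by \(|\psi(b)|\) and integrate. The local \(L^1\) bound gives
\[
 o(\Delta^J)=\int\psi(b)\,\E_\zeta[T(\zeta)f_d(y_\zeta)]\,db
 =\int f_d(y)\,\E_\zeta\Bigl[T(\zeta)\,\psi\Bigl(y-\sum_l\zeta_lv_l\Bigr)\Bigr]dy .
\]
By Taylor's formula, the last expectation equals
\((-\Delta)^J\partial_{j_1}\cdots\partial_{j_J}\psi(y)+O(\Delta^{J+1})\), uniformly
in \(y\). It is supported in a fixed compact set. Dividing by \(\Delta^J\) and letting
\(d\to\infty\) gives \(\int q\,\partial_{j_1}\cdots\partial_{j_J}\psi=0\). All
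distributional derivatives of \(q\) of order \(J\) vanish, so \(q\) is a polynomial of
degree below \(J\).

\step{Part 2} Projecting the error on \(u_1,\dots,u_k\) gives
\begin{equation}\label{eq:coords}
 \risk(\widehat m)\ge\sum_{j\le k}\E\bigl(u_j^\top\widehat m(X_t)-g_j(Y)\bigr)^2 .
\end{equation}
Fix \(j\), and pass to a subsequence that attains the lower limit of the \(j\)-th
term. We may assume that this limit is finite. By Lemma~\ref{lem:shell}, \(I_d\) is
bounded, so a further subsequence has \(f_d\to q\) weakly. Jensen's inequality gives
\(I_d\ge\|f_d-\mathbf 1_{\Ball_d}g_j\|^2_{L^2(\pi)}\). By weak lower semicontinuity,
\(\liminf I_d\ge\|q-g_j\|^2_{L^2(\pi)}\), and \(\deg q<J\) by part~1. Summing over \(j\)
proves the first claim.

For the second claim, let \(q^\ast\) attain \(\varepsilon_{J-1}\), and let \(\mathcal L\)
be the conditional risk of \(\widehat m\). On the event
\(\mathcal L>\varepsilon_{J-1}\), replace \(\widehat m\) by
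\begin{equation}\label{eq:oracle}
 Uq^\ast(U^\top x)+c(I-UU^\top)x .
\end{equation}
This adds at most \(\binom{d+J-1}{J-1}=o(d^J\delta_d^{2J})\) to the joint rank. The
first claim then gives \(\E\min\{\mathcal L,\varepsilon_{J-1}\}\to\varepsilon_{J-1}\).
Markov's inequality completes the proof. \qed

\section{Proofs for the frozen and kernel results}\label{app:frozen}

\subsection{Proof of Theorem~\ref{thm:frozen} (the frozen staircase)}

\begin{roadmap}
Part~1 follows from Theorem~\ref{thm:profile}. In part~2 the limiting profile has
degree at most \(J\), and the risk splits into its bias and a fluctuation term
(Step~1). Lemma~\ref{lem:signs} bounds the fluctuation from below along every sign
sum (Step~2). Long sign sums rebuild the Gaussian part of \(Y\) (Step~3). Random
monomials give the upper bound (Step~4).
\end{roadmap}

\step{Part 1} Choose \(\delta_d\to0\) so slowly that
\(M+d^{J-1}=o(d^J\delta_d^{2J})\), and apply Theorem~\ref{thm:profile}. The upper
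bound is attained by \eqref{eq:oracle}, whose coordinates are polynomials of degree
at most \(J-1\).

\step{Part 2, Step 1: bias and fluctuation} For \(\theta=1\), the lower bound is
part~1 at level \(J+1\). So let \(\theta<1\). By \eqref{eq:coords} and the separability
of \eqref{eq:phi}, we may treat each \(j\) alone. As in the previous proof, pass to a
subsequence that attains the lower limit of the \(j\)-th term, on which \(I_d\) is
bounded and \(f_d\to q\) weakly. Theorem~\ref{thm:profile}(1) at level \(J+1\) gives
\(\deg q\le J\). Put \(e_d(y)=\mathbf 1_{\Ball_d}(y)\,\E_y(F-q(y))^2\). Then
\[
 I_d=\int e_d\,\pi+2\int_{\Ball_d}(f_d-q)(q-g_j)\,\pi+\int_{\Ball_d}(q-g_j)^2\pi .
\]
The middle term tends to zero, and the last tends to \(\|q-g_j\|^2_{L^2(\pi)}\). The
measures \(e_d\pi\,dy\) have bounded mass. Along a further subsequence they converge
vaguely to a finite measure \(\mathfrak m\) with
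\(\mathfrak m(\R^k)\le\liminf\int e_d\pi\). It remains to show that
\begin{equation}\label{eq:goal}
 \mathfrak m(\R^k)\ge\frac{1-\theta}\theta\,s^{2J}\,\frac{\|\nabla^Jq\|_F^2}{J!}.
\end{equation}

\step{Step 2: fluctuation along a sign sum} Write \(s^2=s_0^2+s_1^2\) with
\(s_0,s_1>0\), and fix \(\varsigma\in(s_1,\bar\sigma)\). Fix a multiple \(N\ge J\) of
\(k\). Let \(v_1,\dots,v_N\) consist of \(N/k\) copies of each vector
\(s_1\sqrt{k/N}\,e_i\), \(i\le k\). Then \(\sum_lv_lv_l^\top=s_1^2I_k\), so
\(\Gamma\prec I_k\). Put \(S_N=\sum_l\zeta_lv_l\). Expanding \(q\) about \(b\) and using
\(\zeta_l^2=1\) gives
\[
 q(b+S_N)=T(\zeta)+P_b(\zeta),\qquad T(\zeta)=\sum_{|S|=J}\tau_S\zeta_S,\qquad
 \tau_S=\nabla^Jq\,[v_l:l\in S],
\]
with \(\deg P_b<J\). The coefficients \(\tau_S\) do not depend on \(b\). Let
\(\kappa_N=|\tau|^2\) and \(A_d(b)=\E_\zeta[T(\zeta)(f_d-q)(b+S_N)]\).

Apply Lemma~\ref{lem:signs} with \(P=P_b\) and \(W=M+d+1\), so that
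\(\vartheta\to\theta\). Since \(\varsigma<\bar\sigma\), the lemma applies, for large
\(d\), at almost every \(b\) in any fixed compact set. Using
\(F-P_b=T+(F-q(y_\zeta))\), it reads
\[
 (\kappa_N+A_d(b))^2\le\vartheta\,\kappa_N
 \bigl(\kappa_N+2A_d(b)+\E_\zeta e_d(b+S_N)\bigr).
\]
The left side is at least \(\kappa_N(\kappa_N+2A_d(b))\). Hence
\[
 \E_\zeta e_d(b+S_N)\ge\frac{1-\vartheta}\vartheta\,\bigl(\kappa_N+2A_d(b)\bigr).
\]
This also holds if \(\kappa_N=0\), because then \(A_d=0\). Integrate against a
continuous, compactly supported \(\psi\ge0\). Weak convergence gives
\(\int\psi A_d\to0\), and we obtain
\begin{equation}\label{eq:tested}
 \int\frac{\E_\zeta\,\psi(y-S_N)}{\pi(y)}\,\mathfrak m(dy)
 \ge\frac{1-\theta}\theta\,\kappa_N\int\psi .
\end{equation}
By monotone convergence, \eqref{eq:tested} holds for every continuous \(\psi\ge0\).

\step{Step 3: long sign sums} Let \(\psi\) be the density of \(Y'+s_0\xi\). It is
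bounded and continuous. By the central limit theorem, \(S_N\) converges in law to
\(N(0,s_1^2I_k)\). So \(\E_\zeta\psi(y-S_N)\to\pi(y)\) for every \(y\) as
\(N\to\infty\).

We also need a bound that is uniform in \(N\). For every \(w\in\R^k\),
\[
 -\frac{|y-S_N|^2}{2s_0^2}\le-\ip w{y-S_N}+\frac{s_0^2|w|^2}2,\qquad
 \E_\zeta e^{\ip w{S_N}}=\prod_l\cosh\ip w{v_l}\le e^{s_1^2|w|^2/2}.
\]
Taking \(w=y/s^2\) gives \(\E_\zeta\phi_{s_0}(y-S_N)\le(s/s_0)^k\phi_s(y)\). Convolving
with the law of \(Y'\) shows that the integrand in \eqref{eq:tested} is at most
\((s/s_0)^k\). By dominated convergence, the left side of \eqref{eq:tested} tends to
\(\mathfrak m(\R^k)\).

Finally, \(J!\,\kappa_N\) is the sum of \(\nabla^Jq[v_{l_1},\dots,v_{l_J}]^2\) over
tuples of distinct indices. The sum over all tuples is
\(s_1^{2J}\|\nabla^Jq\|_F^2\), and tuples with a repeated index contribute \(O(1/N)\).
Letting \(N\to\infty\) and then \(s_1\uparrow s\) proves \eqref{eq:goal}.

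\step{Step 4: the upper bound} Let \(N_0=\binom dJ\). Put in the dictionary the
\(\binom{d+J}J-N_0=O(d^{J-1})\) monomials of degree at most \(J\) that are not of the
form \(x_I=\prod_{i\in I}x_i\) with \(|I|=J\). Add the monomials \(x_I\) for a
uniformly random family \(\mathcal I\) of \(N_1\) sets of size \(J\). Here
\(N_1\le N_0\) is as large as \(M\) allows, so \(N_1/N_0\to\theta\).

Let \(q\colon\R^k\to\R^k\) have degree at most \(J\), and let \(b_I\in\R^k\) be the
coefficient of \(x_I\) in \(q(U^\top x)\). Form \(\widehat q(x)\) by replacing \(b_I\)
with \((N_0/N_1)\mathbf 1\{I\in\mathcal I\}\,b_I\) for each \(|I|=J\). Set
\(\widehat m(x)=U\widehat q(x)+c(I-UU^\top)x\). Then
\(\E_{\mathcal I}\widehat q(x)=q(U^\top x)\). The variance formula for sampling
without replacement gives
\[
 \risk(\widehat m)\le\E|g(Y)-q(Y)|^2
 +\frac{N_0(N_0-N_1)}{N_1(N_0-1)}\;\E\sum_{|I|=J}|b_I|^2\,(X_t)_I^2 .
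\]
Each \(b_I\) occurs \(J!\) times in the tensor \(\nabla^J[q(U^\top\cdot)]\), whose
Frobenius norm equals that of \(\nabla^Jq\). So
\(\sum_I|b_I|^2\le\|\nabla^Jq\|_F^2/J!\) for every \(U\).

Given \(U\), we can write \(X_t=\bar\sigma G'+U(Y-\bar\sigma U^\top G')\) with \(G'\)
standard Gaussian. Let \(\mu_U\) be the largest norm of a row of \(U\). Each coordinate
of the second summand has \(L^{2J}\) norm at most \(C\mu_U\). H\"older's inequality
gives \(\E[(X_t)_I^2\mid U]\le\bar\sigma^{2J}+C\mu_U\). Under Haar measure the norm of
each row has fourth moment \(O(d^{-2})\), so \(\E\mu_U^4=O(1/d)\). Letting
\(d\to\infty\) and minimizing over \(q\) finishes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:curve} (exact risk between two steps)}

Under the hypothesis, \(Y\) is a convolution with
\(N(0,(a^2\sigma_0^2+h)I_k)\). So \(\bar\sigma\) is a Gaussian scale, and the two
bounds agree. Formula~\eqref{eq:curve} follows from Lemma~\ref{lem:levels}(1). \qed

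\subsection{Proof of Lemma~\ref{lem:pool} (a common pool of inputs)}

\step{Step 1: the coupling} Let \(\bar p=\max_Up_t^U\). Draw independent points
\(z_1,z_2,\dots\) with density \(\bar p/C_\cU\), and independent marks
\(\upsilon_1,\upsilon_2,\dots\) uniform on \([0,1]\). The orientation \(U\) accepts
\(z_l\) if \(\upsilon_l\,\bar p(z_l)\le p_t^U(z_l)\), which has probability
\(1/C_\cU\). Its first \(n\) accepted points are independent with law \(P_t^U\). Use
them as its training inputs, and draw \(\omega_U\) from the conditional law of
\(\omega\) given these inputs.

Let \(T_U\) be the index of the \(n\)-th acceptance. All the coupled estimators have
coordinates in \(\Aff+\spanop\{K(\cdot,z_l):l\le\max_UT_U\}\). A geometric variable
\(T\) with success probability \(\gamma\) has
\(\E e^{\gamma T/2}=\gamma/(e^{-\gamma/2}-1+\gamma)\le2\). Hence
\(\E\exp(T_U/(2C_\cU))\le2^n\). Jensen's inequality gives
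\(\E\max_UT_U\le2C_\cU\log(L2^n)\le2C_\cU(n+\log L)\).

\step{Step 2: the envelope} Given \(Z=z\), the view is Gaussian with mean \(aUz\). Its
covariance is at most \(\bar\sigma^2I\) and has determinant \(h^k\bar\sigma^{2(d-k)}\).
Its density is therefore at most \((\bar\sigma^2/h)^{k/2}\) times that of
\(N(aUz,\bar\sigma^2I)\).

Let \(U_0\) be the matrix at the centre of \(\cU\). Put \(w_U=a(U-U_0)z/\bar\sigma\) and
\(\beta=\delta|z|/\bar\sigma\), so that \(|w_U|\le\beta\). For every \(q\ge1\), the
integral of the maximum of these isotropic densities is
\[
 \E\max_Ue^{\ip{w_U}G-|w_U|^2/2}
 \le\Bigl(\sum_U\E e^{q\ip{w_U}G-q|w_U|^2/2}\Bigr)^{1/q}
 \le L^{1/q}e^{(q-1)\beta^2/2}.
\]
The choice \(q=1\) gives \(L\). The choice \(q=1+\sqrt{2\log L}/\beta\) gives at most
\(e^{\beta\sqrt{2\log L}}\), and this bound is trivial if \(\beta=0\). Average over
\(z\), using that a maximum of averages is at most the average of the maxima. \qed

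\subsection{Proof of Theorem~\ref{thm:kernel} (the kernel staircase)}

Let \(L=(2d)^J\). In each case we find \(\delta_d\to0\) such that
\(n+d^{J-1}=o(d^J\delta_d^{2J})\) and \(C_\cU=O(1)\) uniformly over
\((J,\delta_d)\)-clusters. Lemma~\ref{lem:pool} and Theorem~\ref{thm:profile} then
give the claim.

In case~1, every \(p_t^U\) is at most a fixed multiple of the density of
\(N(0,\bar\sigma^2I_d)\), so any \(\delta_d\) that decreases slowly enough works. In
case~2, take \(\delta_d=\gamma\bar\sigma/\sqrt{2\log L}\). In case~3 we may assume
\(\gamma<1\), and we take \(\delta_d=d^{-\gamma/(4J)}\). The expectation in
Lemma~\ref{lem:pool} is then at most
\(e+L\Pr(\delta_d|Z|\sqrt{2\log L}>\bar\sigma)\). This is bounded because \(Z\) has
moments of all orders. \qed

\section{Proofs for Section~\ref{sec:training}}\label{app:training}

\subsection{Proof of Lemma~\ref{lem:moments} (moments under the data law)}

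\step{Step 1: two identities from \citet{wang2026}} We recall their short proofs.
Let \(f=F(\cdot/\bar\sigma)\) and \(\mathsf Pf(x_0)=\E f(ax_0+\sqrt hG)\). Given
\(X_0=x_0\), the residual is \(x_0-cX_t=(h/\bar\sigma^2)x_0-c\sqrt hG\). Gaussian
integration by parts gives
\[
 \E\bigl[\ip{x_0-cX_t}{\nabla f(X_t)}\bigm|X_0=x_0\bigr]
 =\frac h{a\bar\sigma^2}\bigl(\ip{x_0}\nabla-\sigma_0^2\Delta\bigr)\mathsf Pf(x_0).
\]
By Mehler's formula, \(\mathsf Pf=\lambda^{\ks}F(\cdot/\sigma_0)\). This is an
eigenfunction of the displayed operator with eigenvalue \(\ks\). Hence
\(\E[\cV F\mid X_0]=F(X_0/\sigma_0)\).

Write \(\E_0\) for the expectation when \(Z\sim N(0,\sigma_0^2)\). In that case the
residual is independent of \(X_t\), with covariance \((\sigma_0^2h/\bar\sigma^2)I\).
Also \(\E_0|(\nabla F)(X_t/\bar\sigma)|^2=\ks\|F\|^2\). So for one view
\eqref{eq:view} has second moment \(\iota_t\|F\|^2\). The views are independent given
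\(X_0\), and therefore
\begin{equation}\label{eq:null}
 \E_0(\cV F)^2=\|F\|^2+\frac{\iota_t-1}r\|F\|^2=\Lambda\|F\|^2 .
\end{equation}

\step{Step 2: the mean} Write \(F=\sum_{j\le\ks}\He_j(\ip uy)\,F_j(y_{u^\perp})\),
with \(F_j\) in the degree-\((\ks-j)\) chaos of \(u^\perp\). The terms with \(j<\ks\)
have mean zero at \(y=X_0/\sigma_0\). The coefficient \(F_{\ks}\) is the constant
\(F^{\mathrm{top}}(u)\). This proves the first claim.

\step{Step 3: higher moments} The variable \(\cV F\) is a polynomial of degree at most
\(\ks\) in \(z=Z/\sigma_0\) and in Gaussian variables independent of \(z\). Write it as
\(\sum_{j\le\ks}\He_j(z)\,\Xi_j\), where \(\Xi_j\) depends on the Gaussian variables
only. By \eqref{eq:null}, \(\sum_jj!\,\E\,\Xi_j^2=\Lambda\|F\|^2\). Gaussian
hypercontractivity gives \(\|\Xi_j\|_{L^q}\le(q-1)^{\ks/2}\|\Xi_j\|_{L^2}\). Since
\(\|\He_j(z)\|_{L^q}\) is finite, the triangle inequality proves the second claim.

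\step{Step 4: the variance} Split \(F=F'+F''\), where \(F'\) collects the terms of
Step~2 with \(j\le1\). Applying \(\partial_u^2\) multiplies the squared norm of the
\(j\)-th term by \(j(j-1)\) and keeps the terms orthogonal. So
\(\|F''\|\le\|\partial_u^2F\|\).

The variable \(\cV F'\) is affine in \(z\). Indeed, the \(u\)-component of the residual
is affine in \(z\) and multiplies \(\partial_uF'\), which does not involve \(z\). The
other components do not involve \(z\), and they multiply functions that are affine
in \(z\). Since \(z\) has mean zero and variance one, \eqref{eq:null} holds for \(F'\)
under the data law. By Step~2, \(\cV F'\) is centered, so
\(\mathrm{sd}(\cV F')=\sqrt\Lambda\,\|F'\|\). By Step~3,
\(\mathrm{sd}(\cV F'')\le C\|F''\|\). The triangle inequality completes the proof.
\qed

\subsection{Proof of Proposition~\ref{prop:spiked} (spiked sums)}

\begin{roadmap}
After truncation (Step~1), symmetry shows that the Gaussian matrix with the same
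covariance is close to a GOE matrix (Step~2). Universality transfers its norm and
one resolvent entry to the sum (Step~3). These two quantities determine the overlap
(Step~4).
\end{roadmap}

We use the edge and resolvent universality theorems of \citet{bvh2024}
(Corollary~2.6 and Theorem~2.9 in the arXiv version). Let \(W=\sum_iW_i\) be a sum of
independent, centered, self-adjoint \(D\times D\) matrices with \(\|W_i\|\le R\). Let
\(G\) be the centered Gaussian matrix whose entries have the same covariance. Put
\(\sigma^2=\|\E W^2\|\) and \(\sigma_\ast^2=\sup_{|v|=|w|=1}\E|\ip v{Ww}|^2\). There is
a universal constant \(C\) such that, for all \(x\ge0\) and all \(z\) with
\(\operatorname{Im}z>0\),
\begin{gather}
 \Pr\Bigl(\bigl|\|W\|-\|G\|\bigr|>C\bigl(\sigma_\ast x^{1/2}
 +R^{1/3}\sigma^{2/3}x^{2/3}+Rx\bigr)\Bigr)\le De^{-x},\label{eq:edge}\\
 \bigl\|\E(z-W)^{-1}-\E(z-G)^{-1}\bigr\|
 \le C\,\frac{R\sigma^2+R^3\log D}{(\operatorname{Im}z)^4}.\label{eq:resolvent}
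\end{gather}

Let \(\mathsf s(z)=(z-\sqrt{z^2-4})/2\) be the Stieltjes transform of the semicircle
law. We first show that \(W=(nD)^{-1/2}\sum_iA_i\) satisfies
\begin{equation}\label{eq:two}
 \|W\|\to2,\qquad e_1^\top(z-W)^{-1}e_1\to\mathsf s(z)
 \quad(\operatorname{Im}z>0),\qquad\text{in probability.}
\end{equation}

\step{Step 1: truncation} By Minkowski's inequality, \(\|A\|_F/D\) has bounded moments
of all orders. So \(\Pr(\|A\|_F>D^{17/16})\) decays faster than any power of \(D\).
Replace \(A_i\) by \(A_i\mathbf 1\{\|A_i\|_F\le D^{17/16}\}\) minus its mean. Since
\(n\) is polynomial in \(D\), this changes \(W\) by \(o(1)\) in norm with probability
tending to one, which does not affect \eqref{eq:two}. The invariance and the moment
hypotheses are preserved. We may now take
\(R=2D^{17/16}/\sqrt{nD}\le2D^{-1/16}\).

\step{Step 2: the Gaussian model} Decompose the symmetric matrices orthogonally as
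\(E_0\oplus E_1\oplus E_2\). Here \(E_0=\spanop\{e_1e_1^\top,I\}\),
\(E_1=\{e_1w^\top+we_1^\top:w\perp e_1\}\), and \(E_2\) consists of the traceless
symmetric matrices on \(e_1^\perp\). The orthogonal group of \(e_1^\perp\) acts
trivially on \(E_0\). It acts irreducibly on \(E_1\) and \(E_2\), whose dimensions
differ for large \(D\). The covariance operator of \(G\) is symmetric and commutes
with this action. By Schur's lemma it preserves the three spaces and is scalar on
\(E_1\) and \(E_2\).

Thus \(G=G_0+G_1+G_2\) with independent parts. The laws of \(G_1\) and \(G_2\) are fixed
by the variances of the entries \((1,2)\) and \((2,3)\), which are \((1+o(1))/D\). The
eigenvalues of \(G_0\) are the first diagonal entry of \(G\) and the average of the
others, so \(\E\|G_0\|^2=O(1/D)\). It follows that \(\sigma_\ast^2=O(1/D)\) and
\(\sigma^2\le D\sigma_\ast^2=O(1)\).

A GOE matrix \(G'\) with off-diagonal variance \(1/D\) has the same kind of
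decomposition, and \(\|G'_1\|,\|G'_2\|\le2\|G'\|\). Couple the two matrices so that
\(G_l=(1+o(1))G'_l\) for \(l=1,2\). Then \(\|G-G'\|\to0\) in probability. The classical
limits for the GOE give \(\|G\|\to2\) in probability and
\(\E\,e_1^\top(z-G)^{-1}e_1\to\mathsf s(z)\).

\step{Step 3: transfer} Inequality~\eqref{eq:edge} with \(x=2\log D\) gives
\(\|W\|\to2\). Inequality~\eqref{eq:resolvent} gives the limit of the mean of the
resolvent entry. To bound its variance, put \(\mathsf R=(z-W)^{-1}\) and
\(v_i=(z-W+W_i)^{-1}e_1\). The vector \(v_i\) is independent of \(W_i\) and has norm at
most \(1/\operatorname{Im}z\). Two applications of the resolvent identity give
\[
 e_1^\top\mathsf Re_1-e_1^\top v_i=v_i^\top W_iv_i+(W_iv_i)^\top\mathsf R\,(W_iv_i).
\]
For fixed \(z\), we have \(\E|v_i^\top W_iv_i|^2\le C\sigma_\ast^2/n\) and
\(\E|W_iv_i|^4\le CR^2\sigma^2/n\). By the Efron--Stein inequality, the variance of
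\(e_1^\top\mathsf Re_1\) is at most \(C(\sigma_\ast^2+R^2\sigma^2)=o(1)\). This proves
\eqref{eq:two}.

\step{Step 4: the overlap} Changing the sign of the matrix if necessary, assume
\(\beta_D\to\beta\). Every subsequence has a further subsequence along which
\eqref{eq:two} holds almost surely for a countable dense set of \(z\). It suffices to
argue along it. Let \(X=\beta_De_1e_1^\top+W\). By the Sherman--Morrison formula and
the identity \(z=\mathsf s+1/\mathsf s\),
\[
 e_1^\top(z-X)^{-1}e_1\longrightarrow\frac{\mathsf s(z)}{1-\beta\,\mathsf s(z)}
 =\frac{1-\mathsf s(z)/\beta}{z-z_\beta},\qquad z_\beta=\beta+\frac1\beta\ge2 .
\]
The limit behaves like \(1/z\) at infinity. So the spectral measure of \(X\) at \(e_1\)
converges weakly to the probability measure with this Stieltjes transform. The
function \(\mathsf s\) is continuous up to the real axis and real outside \((-2,2)\),
and \(\mathsf s(z_\beta)=\min\{\beta,1/\beta\}\). The limit measure therefore has mass
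\((1-\beta^{-2})_+\) at \(z_\beta\). It has no other atom and no other mass outside
\([-2,2]\).

If \(\beta\le1\), the limit has no atoms. The largest atom of the spectral measure
then tends to zero, and it bounds \(\ip w{e_1}^2\).

If \(\beta>1\), fix \(x\in(2,z_\beta)\). Eventually \(\|W\|<x\). By interlacing, \(X\) then
has at most one eigenvalue outside \([-x,x]\), counted with multiplicity. The spectral
mass outside \([-x,x]\) tends to \(1-\beta^{-2}>0\). So this eigenvalue exists and has
the largest modulus, and that mass equals \(\ip w{e_1}^2\). \qed

\subsection{Proof of Theorem~\ref{thm:transition} (sharp threshold)}

\step{Step 1: the traced polynomials} The terms of \(H_{\mathbf b,p}\) are orthogonal,
and \(\|\He_{\mathbf a}\|^2=\mathbf a!\). There are \((1+O(1/D))D^p/p!\) indices
\(\mathbf a\in\{0,1\}^D\) with \(|\mathbf a|=p\) and support disjoint from that of
\(\mathbf b\). Each contributes \((p!)^22^p\,\mathbf b!\) to the squared norm. There are
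\(O(D^{p-1})\) other indices, each with a bounded contribution. If
\(\mathbf b_1\le1\), only the \(O(D^{p-1})\) terms with \(\mathbf a_1\ge1\) survive
\(\partial_1^2\), and they remain orthogonal. Hence
\begin{equation}\label{eq:traced}
 \begin{gathered}
 H_{\mathbf b,p}^{\mathrm{top}}(y)=y^{\mathbf b}|y|^{2p},\qquad
 \|H_{\mathbf b,p}\|^2=\mathbf b!\,c_pD^p\bigl(1+O(1/D)\bigr),\\
 \|\partial_1^2H_{\mathbf b,p}\|^2=O(D^{p-1})\quad\text{if }\mathbf b_1\le1 .
 \end{gathered}
\end{equation}

\step{Step 2: even order} By equivariance we may take \(u=e_1\).
Lemma~\ref{lem:moments} and \eqref{eq:traced} give
\(\E\,\cV M_p=\tilde\kappa\,uu^\top\). They also show that every off-diagonal entry
has variance \((1+o(1))\Lambda c_pd^p\), and that every entry has \(L^q\) norm
\(O(d^{p/2})\). The joint law of a clean point and its views is invariant under
orthogonal maps that fix \(u\). So
\(A=(\cV M_p-\tilde\kappa uu^\top)/\sqrt{\Lambda c_pd^p}\) satisfies the hypotheses of
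Proposition~\ref{prop:spiked} with \(D=d\). The matrix in that proposition is a
multiple of \(\bar Y\), with
\[
 \beta_D^2=\frac{\tilde\kappa^2n}{\Lambda c_pd^{p+1}}=\frac n{n_c}\to\alpha .
\]

\step{Step 3: odd order, the vector} Take \(u=e_1\) and \(n'=\lfloor n/2\rfloor\), so
that \(n'\asymp d^{p+3/2}\). Let \(\bar L\) be the average of \(\cV L_{p+1}\) over \(n'\)
points. By Lemma~\ref{lem:moments} and \eqref{eq:traced},
\(\E\bar L=\tilde\kappa u\) and \(\mathrm{Var}\ip{\bar L}u=O(d^{p+1}/n')=o(1)\).

Let \(\Xi_i\) be the component in \(u^\perp\) of the \(i\)-th summand. It is centered. By
symmetry its covariance is \(\varsigma^2I_{d-1}\), and Lemma~\ref{lem:moments} gives
\(\varsigma^2=(1+o(1))\Lambda c_{p+1}d^{p+1}\) and \(\E|\Xi_i|^4=O(d^2\varsigma^4)\). The
variable \(|\sum_i\Xi_i|^2\) has mean \(n'(d-1)\varsigma^2\). Its variance is at most
\(n'\E|\Xi_1|^4+2n'^2(d-1)\varsigma^4\), which is \(O(1/d)\) times the squared mean. So
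\(|\bar L|^2=(1+o(1))\Lambda c_{p+1}d^{p+2}/n'\) in probability, because this quantity
has order \(\sqrt d\) and dominates \(\ip{\bar L}u^2\). The overlap \(\mu=\ip vu\)
therefore satisfies, in probability,
\begin{equation}\label{eq:mu}
 \mu^2=(1+o(1))\,\frac{\tilde\kappa^2n'}{\Lambda c_{p+1}d^{p+2}}\asymp d^{-1/2}.
\end{equation}

\step{Step 4: odd order, the matrix} Condition on the first half of the data. By
passing to subsequences, we may assume that \eqref{eq:mu} holds almost surely. Choose
a new orthonormal basis \(e_1,\dots,e_{d-1}\) of \(v^\perp\) with
\(u=\mu v+\sqrt{1-\mu^2}\,e_1\). The entries of the statistic are \(\cV F\), where
\(F=\ip vy\,H(y_{v^\perp})\) and \(H=H_{e_i+e_j,p}\). Each such \(F\) lies in the
degree-\(\ks\) chaos, and \(\|F\|=\|H\|\). By Lemma~\ref{lem:moments}, the mean matrix
is \(\tilde\kappa\mu(1-\mu^2)^{p+1}e_1e_1^\top\). Moreover
\[
 \partial_u^2F=2\mu\sqrt{1-\mu^2}\,\partial_1H+(1-\mu^2)\ip vy\,\partial_1^2H .
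\]
Since \(\|\partial_1H\|\le\sqrt{\ks}\,\|H\|\) and \(\mu\to0\), \eqref{eq:traced} gives
\(\|\partial_u^2F\|=o(\|F\|)\) for \(i\ne j\). So the off-diagonal variances are again
\((1+o(1))\Lambda c_pd^p\), and all entries have \(L^q\) norm \(O(d^{p/2})\). Orthogonal
maps that fix \(v\) and \(e_1\) also fix \(u\), which gives the required invariance.
Proposition~\ref{prop:spiked} applies with \(D=d-1\) and
\[
 \beta_D^2=(1+o(1))\frac{\tilde\kappa^2\mu^2n'}{\Lambda c_pd^{p+1}}
 =(1+o(1))\frac{\tilde\kappa^4n^2}{4\Lambda^2c_pc_{p+1}d^{2p+3}}\to\alpha^2 .
\]
Finally, \(\ip{\widehat w_1}u^2=(1-\mu^2)\ip{\widehat w_1}{e_1}^2\). \qed

\subsection{Proof of Theorem~\ref{thm:twostage} (two-stage learner)}

The count of clean points holds because \(n_2+n_3=O(d\log d)=o(d^{3/2})\). Put
\(\varphi(y)=g(y)-cy\), so that \(m_t(x)=cx+u\,\varphi(\ip ux)\).

\step{Geometry} By Theorem~\ref{thm:transition},
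\(\ip{\widehat w_1}u^2\ge\epsilon/(2+2\epsilon)\) with probability tending to one.
Condition on such a vector \(w=\widehat w_1\).

\step{Sharpening} We have \(\E[X_0-cX_t\mid X_t]=u\,\varphi(Y)\). By Mehler's formula,
\[
 \E\bigl[\He_{\ks-1}(\ip w{X_t}/\bar\sigma)\bigm|Y\bigr]
 =\ip wu^{\ks-1}\He_{\ks-1}(Y/\bar\sigma).
\]
Each summand therefore has mean \(\gamma\ip wu^{\ks-1}u\), where
\(\gamma=\E[\varphi(Y)\He_{\ks-1}(Y/\bar\sigma)]\). This constant is nonzero by
Lemma~\ref{lem:levels}(3). By the Cauchy--Schwarz inequality and the moments of \(Z\),
the squared norm of a summand has mean \(O(d)\), uniformly in \(w\). The average thus
has mean squared error \(O(d/n_2)=o(1)\). Hence
\(\delta:=\min_\pm|\widehat w\pm u|\to0\) in probability.

\step{Readout} Condition on \(\widehat w\). Put \(T=\ip{\widehat w}{X_t}\) and
\(\Xi=\ip{\widehat w}{X_0-cX_t}\), so that \(\E\,\Xi^2\le\sigma_0^2\). Up to a term
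that does not involve \(f\), the loss of one pair is \(f(T)^2-2f(T)\Xi\). For each of the
\(2\ell^2\) intervals \(\mathcal J\), the empirical means of
\(\mathbf 1\{T\in\mathcal J\}\) and \(\Xi\,\mathbf 1\{T\in\mathcal J\}\) have expected
absolute error \(O(n_3^{-1/2})\). Since \(|f|\le\ell\), the largest deviation over
\(\mathcal F\) between the empirical and the expected loss has mean
\(O(\ell^4/\sqrt d)=o(1)\). The expected loss is the conditional risk plus a term that
does not involve \(f\). So, in probability,
\[
 \|\widehat m-m_t\|^2_{L^2(P_t^u)}\le
 \min_{f\in\mathcal F}\E\bigl|\widehat w\,f(T)-u\,\varphi(Y)\bigr|^2+o(1).
\]

It remains to bound the minimum. Replacing \((u,Z)\) by \((-u,-Z)\) does not change the
data, so we may assume \(\delta=|\widehat w-u|\). Fix \(\eta>0\) and a compactly
supported Lipschitz function \(\varphi_0\) with
\(\|\varphi-\varphi_0\|_{L^2(\pi)}\le\eta\). For large \(d\), some \(f\in\mathcal F\) is
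uniformly within \(O(1/\ell)\) of \(\varphi_0\). Since
\(\mathrm{Cov}(X_t)=\bar\sigma^2I\), we have \(\E(T-Y)^2=\bar\sigma^2\delta^2\).
Therefore
\[
 \bigl(\E|\widehat w\,f(T)-u\,\varphi(Y)|^2\bigr)^{1/2}
 \le O(1/\ell)+\bigl(\|\varphi_0\|_\infty
 +\bar\sigma\,\mathrm{Lip}(\varphi_0)\bigr)\delta+\eta .
\]
Let \(d\to\infty\) and then \(\eta\to0\). \qed

\subsection{Proof of Corollary~\ref{cor:separation} (superpolynomial separation)}

The upper bound is Theorem~\ref{thm:twostage}. The proofs of
Theorems~\ref{thm:frozen}(1) and~\ref{thm:kernel} verify the hypothesis of
Theorem~\ref{thm:profile}, so their bounds also hold in probability. For part~1, use
level \(\ks-1\) and Lemma~\ref{lem:levels}(3). For part~2, use level \(J+1\) and
Lemma~\ref{lem:levels}(2). \qed

\end{document}
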